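\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hX}{\widehat{\mathbb{X}}}
\newcommand{\hW}{\widehat{\mathbb{W}}}
\newcommand{\ver}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1 \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

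\title[Invariance principles for signatures of growing level]{Sharp invariance principles for discrete-time signatures of growing level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine up to which level $N$ the signature of a linearly interpolated random walk with $n$ steps can replace the Brownian signature. We ask for one coupling under which every linear functional of the truncated time-extended signature is close to its Brownian counterpart, relative to the $L^2$-norm of the latter. In probability, this is possible if and only if $N=o(n^{1/4})$ when the steps have a non-zero third moment, and if and only if $N=o(n^{1/3})$ when their third moments vanish. Four and six moments suffice, respectively, and these orders cannot be lowered. For approximation in mean square, we identify the critical level, up to a constant factor, for every step distribution with finite moments. As an application, least-squares signature expansions of Wiener functionals, such as solutions of stochastic differential equations, all converge on interpolated Brownian data exactly when $N^3=O(n)$.
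\end{abstract}

\maketitle

\section{Introduction}

The iterated integrals of a path, collected in its signature, are the monomials of path space. Once time is added as a coordinate, their linear combinations are dense in $L^p$ for a large class of processes \cite{CP25,CFL26}. What one computes from data, however, is the signature of a polygon through finitely many observations. Ceylan and Pr\"omel \cite{CP26} developed a global approximation theory for these discrete-time signatures. They proved density for a fixed partition $\pi$. For a Brownian motion $W$, its interpolation $W^\pi$ and a fixed linear functional $\ell$, they also showed that the time-extended signatures satisfy
\begin{equation}\label{eq:CP}
  \|\ell(\hW^\pi)-\ell(\hW)\|_p\le C_\ell\,|\pi|^{1/2}.
\end{equation}
It follows that discrete-time signatures approximate solutions of stochastic differential equations.

Two questions remain. First, \eqref{eq:CP} fixes the functional and then refines the mesh, whereas universality needs the level to tend to infinity. The estimate does not say how many levels a given number of observations can support. Second, observed increments are seldom Gaussian, and one wants to know whether a functional designed for Brownian motion behaves in the same way on other data.

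Both questions ask for an invariance principle with growing level. Let $X^{\pi_n}$ be the rescaled and linearly interpolated random walk with $n$ independent steps, distributed as a centred vector $\xi\in\R^d$ with identity covariance. For which $N$ can $X^{\pi_n}$ and $W$ be coupled so that
\begin{equation}\label{eq:question}
  \|\ell(\hX^{\pi_n})-\ell(\hW)\|_2\le\epsilon\,\|\ell(\hW)\|_2\qquad\text{for all $\ell$ of level at most $N$?}
\end{equation}
This normalisation is the relevant one for regression, since least squares controls the norm of the fitted random variable but not the size of its coefficients. The random variables $\ell(\hW)$ in \eqref{eq:question} form a space of dimension $(d+1)^N$.

In this paper we answer the question for every step distribution with finite moments. Let $\kappa$ be the tensor of third moments of $\xi$, and let $N_n^*$ be the largest integer $N$ such that
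\begin{equation}\label{eq:critical}
  N^3\le n,\qquad |\kappa|^2N^4\le n,\qquad N\max_{1\le k\le N}\frac{\|\xi\|_{2k}}{k^{3/2}}\le\sqrt n .
\end{equation}
Theorem~\ref{thm:L2} provides one coupling under which \eqref{eq:question} holds with $\epsilon=C\sqrt{N/N_n^*}$ for all $N\le N_n^*/C$. It also shows that for $N\ge CN_n^*$ no coupling achieves $\epsilon<1$. The three conditions in \eqref{eq:critical} come from the interpolation, the skewness and the tails, respectively.

If an event of small probability may be discarded, the tail condition disappears (Theorem~\ref{thm:prob}). The invariance principle then holds if and only if
\[
  N=o(n^{1/4})\quad\text{when }\kappa\ne0,\qquad\qquad N=o(n^{1/3})\quad\text{when }\kappa=0,
\]
provided that $\xi$ has four and six moments, respectively. Beyond these levels even closeness in law fails. In particular, matching more than three Gaussian moments gains nothing: the simple random walk and interpolated Brownian motion have the same threshold.

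The proofs have two main ingredients. The first is a Markov-type inequality, which bounds the effect of inserting a word into the Brownian signature by a power of $N$. It reduces \eqref{eq:question} to an estimate on one short block of steps. The second is a coupling of such a block with Brownian motion that transports the endpoint optimally and also matches the L\'evy area.

Let us relate these results to earlier work. At a fixed level, the signature of a random walk converges in law by the rough path Donsker theorem of Breuillard, Friz and Huesmann \cite{BFH09}. Strong versions, also for dependent steps, are due to Friz and Kifer \cite{FK24} and Kifer \cite{Kif23}. The discretisation rates for Gaussian processes in \cite{FR14,CP26,Hub26} likewise concern a fixed level. The closest work is by Abi Jaber, Bastide, P\'echeul and Rey \cite{ABPR26}. For Gaussian steps, they obtain $L^p$-estimates that are uniform in the level, assuming a growth condition on the coefficients of $\ell$. Under that condition level and mesh can be chosen independently. Our results show that without it they cannot, and give their exact relation. Finally, the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO10} covers general multilinear polynomials with small influences. It rests on hypercontractivity and reaches degrees at most logarithmic in $n$, while the levels above grow like powers of $n$. We treat independent steps and the terminal time only, and we do not claim that the rate $\sqrt{N/N_n^*}$ below the threshold is optimal.

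\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:markov} proves the Markov inequality and a comparison principle for second moments. The coupling, the lower bounds and the two invariance principles are in Section~\ref{sec:invariance}. Section~\ref{sec:sde} applies them to Wiener functionals and stochastic differential equations.

\section{Preliminaries}\label{sec:prelim}

We work on $[0,1]$, which by scaling is no restriction. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $|\cdot|$ for Euclidean norms. The positive constants $c,C$ may change from line to line. They never depend on the level or on the number of steps.

\subsection{Algebraic setting}

Consider words $u$ in the letters $0,1,\dots,d$. The letter $0$ stands for time and the others are called spatial. Let $|u|$ be the length of $u$, let $p(u)$ be its number of spatial letters, and let $w(u):=2|u|-p(u)$ be its weight. There are at most $(d+1)^a$ words of weight $a$.

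The algebra $T((\R^{d+1}))$ consists of the formal series $x=\sum_ux_ue_u$, multiplied by concatenation. For $y\in\R^d$ we set $y\cdot e:=\sum_{i=1}^dy^ie_i$. A linear functional $\ell(x)=\sum_u\ell_ux_u$ has \emph{level at most $N$} if $\ell_u=0$ for $|u|>N$. It is \emph{homogeneous} if all words with $\ell_u\ne0$ have the same length. We use the algebra automorphisms $\delta_h$, $h>0$, and $\Theta$ given by
\[
  \delta_he_u:=h^{w(u)/2}e_u,\qquad \Theta e_0:=e_0-\frac12\sum_{i=1}^de_i^2,\qquad\Theta e_i:=e_i\quad(1\le i\le d).
\]
They commute, and composition with $\Theta$ or $\Theta^{-1}$ does not increase the level of a functional.

Let $T^N$ be the quotient of $T((\R^{d+1}))$ by the words of length greater than $N$. Second moments of signatures will be viewed as elements of the algebra $\cA_N:=T^N\otimes T^N$, with product $(x\otimes y)(x'\otimes y')=xx'\otimes yy'$. The dilation $\delta_h$ acts on both factors. For $V=\sum_{u,v}V(u,v)\,e_u\otimes e_v$ and $r>0$ we put
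\[
  |V|_{a,a'}:=\sum_{w(u)=a,\ w(v)=a'}\frac{|V(u,v)|}{\sqrt{p(u)!\,p(v)!}},\qquad
  \ver{V}_r:=\sum_{a,a'\ge0}r^{a+a'}|V|_{a,a'},
\]
and we call $a+a'$ the total weight. The norm $\ver{\cdot}_r$ is submultiplicative, because $(p+q)!\ge p!\,q!$. The power series of the logarithm therefore gives
\begin{equation}\label{eq:log}
  \ver{\log Y-\log Y'}_r\le2\,\ver{Y-Y'}_r\qquad\text{if }\ \ver{Y-1}_r,\ \ver{Y'-1}_r\le\tfrac12 .
\end{equation}

\subsection{Essentials on Brownian signatures}

Let $X$ be a piecewise linear path or a continuous semimartingale in $\R^d$. Its time-extended signature solves the Stratonovich equation
\[
  \mathrm d\hX_t=\hX_t\circ(e_0\dd t+\mathrm dX_t\cdot e),\qquad \hX_0=1,
\]
and we abbreviate $\hX:=\hX_1$. For a standard Brownian motion $W$, the process $S_{0,t}:=\Theta\hW_t$ solves the same equation in the It\^o sense. Let $S_{s,t}:=S_{0,s}^{-1}S_{0,t}$ and $S:=S_{0,1}$. It\^o's formula gives the following form of Fawcett's formula (cf.\ \cite{LV04}):
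\begin{equation}\label{eq:fawcett}
  \E[S_{s,t}\otimes S_{s,t}]=e^{(t-s)\cL},\qquad\cL:=e_0\otimes1+1\otimes e_0+\sum_{i=1}^de_i\otimes e_i .
\end{equation}

For a functional $\lambda$ of level at most $N$ and a spatial word $J=j_1\dots j_k$, define the \emph{kernel}
\[
  f_J(s_0,\dots,s_k):=\lambda\bigl(e^{s_0e_0}e_{j_1}e^{s_1e_0}\cdots e_{j_k}e^{s_ke_0}\bigr).
\]
It is a polynomial of degree at most $N-k$, and every family of such polynomials comes from exactly one $\lambda$. Variation of constants yields
\begin{equation}\label{eq:chaos}
  \lambda(S)=\sum_J\int_{0<t_1<\dots<t_k<1}f_J(t_1,t_2-t_1,\dots,1-t_k)\dd W^{j_1}_{t_1}\cdots\mathrm dW^{j_k}_{t_k}.
\end{equation}
This description by polynomial chaos kernels is also used in \cite{CFL26,HSS26}. With $\Delta_k:=\{s\in\R_+^{k+1}:\sum_js_j=1\}$, the It\^o isometry reads
\begin{equation}\label{eq:isometry}
  \|\lambda\|^2:=\E[\lambda(S)^2]=\sum_J\int_{\Delta_{|J|}}f_J^2\dd s_1\cdots\mathrm ds_{|J|}.
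\end{equation}

The following reduction to words of a single length is known; compare \cite{BJA26}.

\begin{lemma}\label{lem:homogeneous}
For every $\ell$ of level at most $N$ there is a homogeneous $\lambda$ of level $N$ such that $\ell(\hX)=\lambda(\Theta\hX)$ for all $X$. The random variable $\ell(\hW)$ determines $\lambda$, and $\|\lambda\|=\|\ell(\hW)\|_2$.
\end{lemma}

\begin{proof}
Let $\partial$ be the derivation with $\partial e_0=1$ and $\partial e_i=0$ for $i\ge1$. It lowers the length of words by one. The processes $\partial\Theta\hX_t$ and $t\,\Theta\hX_t$ solve the same linear equation, so $\partial\Theta\hX=\Theta\hX$. Split $\ell\circ\Theta^{-1}=\sum_{k\le N}\lambda_k$ according to word length and take $\lambda:=\sum_k\lambda_k\circ\partial^{N-k}$. The kernels of $\lambda$ are homogeneous polynomials. They are determined by their values on the simplices, and hence by $\lambda(S)=\ell(\hW)$.
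\end{proof}

\section{Markov inequalities and comparison of second moments}\label{sec:markov}

In this section we show that a perturbation of the generator $\cL$ changes the second moment of every functional of level $N$ by a controlled relative amount.

\subsection{Inserting a word into the signature}

Let $u$ be a non-empty word and let $*$ be a new spatial letter. For a functional $\lambda$, define a functional $D_u\lambda$ over the enlarged alphabet by $(D_u\lambda)_{v*v'}:=\lambda_{vuv'}$. It is zero on words that do not contain $*$ exactly once. By \eqref{eq:isometry},
\[
  \|D_u\lambda\|^2=\int_0^1\E\bigl[\lambda(S_{0,t}\,e_u\,S_{t,1})^2\bigr]\dd t .
\]
For $N\ge1$ set
\[
  m_0:=1,\qquad m_1:=\sqrt N,\qquad m_2:=N\sqrt{\log(eN)},\qquad m_a:=N^{a-1}\quad(a\ge3).
\]
Since $m_a\le N^{a-1/2}$ for $a\ge1$, we have
\begin{equation}\label{eq:mm}
  m_am_{a'}\le N^{a+a'-1}\qquad\text{whenever }a+a'\ge3.
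\end{equation}

\begin{proposition}[Markov inequality]\label{prop:markov}
There is an absolute constant $C_0$, independent of $d$, such that for every homogeneous $\lambda$ of level at most $N$ and every non-empty word $u$,
\[
  \|D_u\lambda\|\le\frac{C_0^{w(u)}\,m_{w(u)}}{\sqrt{p(u)!}}\,\|\lambda\| .
\]
\end{proposition}

\begin{proof}
Write $w=w(u)$ and $p=p(u)$. Let $z$ be the number of zeros in $u$, so that $w=p+2z$. We may assume $p\le N$. Parts of $\lambda$ with different numbers of spatial letters are orthogonal, and so are their images under $D_u$. Hence we may also assume that all words of $\lambda$ have $k$ spatial letters. They then have a common weight $\omega\le2N$.

\textit{Step 1}: For a polynomial $g$, let $|g|_e^2$ be the integral of $g^2e^{-\sum_js_j}$ over the positive orthant, and put $|\lambda|_e^2:=\sum_J|f_J|_e^2$. The kernels are homogeneous of degree $(\omega-k)/2$, so radial integration gives
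\[
  |\lambda|_e^2=\omega!\,\|\lambda\|^2,\qquad|D_u\lambda|_e^2=(\omega-w+1)!\,\|D_u\lambda\|^2 .
\]
Here $\omega\ge w$ unless $D_u\lambda=0$. The ratio of the two factorials is at most $(2N)^{w-1}$. It thus suffices to prove
\begin{equation}\label{eq:goal}
  |D_u\lambda|_e^2\le\frac{C^w\mu_w}{p!}\,|\lambda|_e^2,\qquad\mu_1:=N,\quad\mu_2:=N\log(eN),\quad\mu_w:=N^{w-1}\ \ (w\ge3).
\end{equation}

\textit{Step 2}: The Laguerre polynomials $L_a$ are orthonormal for $e^{-s}\dd s$. They satisfy $L_a(0)=1$, $L_a'=-\sum_{i<a}L_i$ and $\int_0^\infty sL_a'L_{a'}'e^{-s}\dd s=a\,1_{\{a=a'\}}$. For a polynomial $g=\sum_\alpha c_\alpha\prod_jL_{\alpha_j}(s_j)$ of total degree at most $N$, put $\nu_j(g):=\sum_\alpha(\alpha_j+1)c_\alpha^2$. Then $\nu_j(g)\le2N|g|_e^2$. Since $f_J$ has $k+1$ variables and degree at most $N-k$, we even have
\begin{equation}\label{eq:number}
  \sum_J\sum_{j=0}^k\nu_j(f_J)\le2N|\lambda|_e^2 .
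\end{equation}
With $\partial_j:=\partial/\partial s_j$,
\begin{equation}\label{eq:derivative}
  |\sqrt{s_j}\,\partial_jg|_e^2\le\nu_j(g),\qquad|\partial_jg|_e^2\le N\nu_j(g)\le2N^2|g|_e^2 .
\end{equation}
The second bound follows from $\int_0^\infty L_a'L_{a'}'e^{-s}\dd s=\min(a,a')\le\sqrt{aa'}$ and the Cauchy--Schwarz inequality.

Setting $s_j=0$ amounts to summing the coefficients over $\alpha_j$. We have $\sum_{a\le N}(a+1)^{-1}\le2\log(eN)$ and $\sum_{a+a'\le N}(a+a'+2)^{-1}\le2N$. Moreover, for $q\le N$ there are $\binom{N+q}{q}\le(2N)^q/q!$ multi-indices with $q$ entries and sum at most $N$. The Cauchy--Schwarz inequality therefore gives
\begin{align}
  \bigl|g|_{s_j=0}\bigr|_e^2&\le2\log(eN)\,\nu_j(g),\label{eq:trace1}\\
  \bigl|g|_{s_j=s_{j+1}=0}\bigr|_e^2&\le2N\bigl(\nu_j(g)+\nu_{j+1}(g)\bigr),\label{eq:trace2}\\
  \bigl|g|_{s_{j+1}=\dots=s_{j+q}=0}\bigr|_e^2&\le\frac{(2N)^q}{q!}\,|g|_e^2 .\label{eq:traceq}
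\end{align}

\textit{Step 3}: Let $p=0$. The letter $*$ splits one variable $s_j$ into a sum $s_j'+s_j''$, and the corresponding kernel of $D_u\lambda$ is $\partial_j^zf_J$. By \eqref{eq:derivative} we have $\nu_j(\partial_jg)\le2N^2\nu_j(g)$. Together with \eqref{eq:number}, this gives
\[
  |D_u\lambda|_e^2=\sum_{J,j}|\sqrt{s_j}\,\partial_j^zf_J|_e^2\le(2N^2)^{z-1}\sum_{J,j}\nu_j(f_J)\le2^zN^{w-1}|\lambda|_e^2 .
\]

Now let $p\ge1$ and write $u=0^{z_0}i_10^{z_1}\dots i_p0^{z_p}$. The kernels of $D_u\lambda$ are the polynomials
\[
  \partial_j^{z_0}\cdots\partial_{j+p}^{z_p}f_J\big|_{s_{j+1}=\dots=s_{j+p-1}=0},
\]
one for each pair $(J,j)$ such that $J$ has the letters $i_1,\dots,i_p$ in the positions $j+1,\dots,j+p$. There are four cases.
\begin{itemize}
  \item If $z=0$ and $p=1$, each $J$ occurs at most $N$ times, which gives \eqref{eq:goal}.
  \item If $z=0$ and $p=2$, then \eqref{eq:goal} follows from \eqref{eq:trace1} and \eqref{eq:number}.
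  \item If $z=0$ and $p\ge3$, apply \eqref{eq:trace2} to two of the variables and \eqref{eq:traceq} to the other $p-3$. By \eqref{eq:number}, the sum of the squared norms is at most $8N^2(2N)^{p-3}|\lambda|_e^2/(p-3)!$.
  \item If $z\ge1$, fix $i$ with $z_i\ge1$ and start from $|\partial_{j+i}f_J|_e^2\le N\nu_{j+i}(f_J)$. Each further derivative costs a factor $2N^2$, and the restriction costs $(2N)^{p-1}/(p-1)!$. By \eqref{eq:number}, the sum is at most $(2N^2)^z(2N)^{p-1}|\lambda|_e^2/(p-1)!$.
\end{itemize}
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
For $L^2$ Markov inequalities on a simplex we refer to \cite{FS26} and the references there. Here we also need restrictions to faces of arbitrary codimension, summed over all positions, on simplices whose dimension grows with $N$. The factor $1/\sqrt{p(u)!}$ is what produces the exponent $3/2$ in \eqref{eq:critical}.
\end{remark}

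\subsection{A comparison principle}

For $V\in\cA_N$ let
\[
  [V]:=\sum_{a,a'\ge0}C_0^{a+a'}m_am_{a'}|V|_{a,a'} .
\]
We call $Z\in\cA_N$ an \emph{$\epsilon$-perturbation} if it can be written as
\[
  Z=e^{h_1(\cL+V_1)}\cdots e^{h_k(\cL+V_k)},\qquad h_j>0,\quad\sum_jh_j=1,
\]
where $\overline V(u,v):=\max_j|V_j(u,v)|$ satisfies $[\overline V]\le\epsilon$.

\begin{proposition}\label{prop:comparison}
Let $X$ and $W$ be defined on the same probability space and let $G:=\Theta\hX$. If $\E[G\otimes G]$ and $\E[G\otimes S]$ are $\epsilon$-perturbations in $\cA_N$, then every $\ell$ of level at most $N$ satisfies
\[
  \|\ell(\hX)-\ell(\hW)\|_2^2\le3(e^\epsilon-1)\,\|\ell(\hW)\|_2^2 .
\]
\end{proposition}

\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:homogeneous}. After expanding the square, it suffices to show that every $\epsilon$-perturbation $Z$ satisfies
\begin{equation}\label{eq:perturbation}
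  \bigl|(\lambda\otimes\lambda)(Z)-\|\lambda\|^2\bigr|\le(e^\epsilon-1)\|\lambda\|^2 .
\end{equation}
Cut $[0,1]$ into consecutive intervals of lengths $h_j$ and let $V_t:=V_j$ on the $j$-th one. Then $Z=Z_1$, where $\dot Z_t=Z_t(\cL+V_t)$ and $Z_0=1$.

For words $\mathbf u=(u_1,\dots,u_r)$ and distinct times $\mathbf t\in[0,1]^r$, let $S(\mathbf u,\mathbf t)$ be obtained from $S$ by inserting $e_{u_i}$ at time $t_i$ for each $i$. If $t_1<\dots<t_r$, this is $S_{0,t_1}e_{u_1}S_{t_1,t_2}\cdots e_{u_r}S_{t_r,1}$. We iterate the variation of constants formula, and use \eqref{eq:fawcett} and the independence of Brownian increments. After symmetrising in $\mathbf t$, we get
\[
  (\lambda\otimes\lambda)(Z)=\sum_{r\ge0}\frac1{r!}\sum_{\mathbf u,\mathbf v}\int_{[0,1]^r}\prod_{i=1}^rV_{t_i}(u_i,v_i)\;\E\bigl[\lambda(S(\mathbf u,\mathbf t))\,\lambda(S(\mathbf v,\mathbf t))\bigr]\dd\mathbf t .
\]
The term $r=0$ equals $\|\lambda\|^2$. We claim that
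\[
  \Bigl(\int_{[0,1]^r}\E[\lambda(S(\mathbf u,\mathbf t))^2]\dd\mathbf t\Bigr)^{1/2}\le\|\lambda\|\prod_{i=1}^r\frac{C_0^{w(u_i)}m_{w(u_i)}}{\sqrt{p(u_i)!}} .
\]
Empty words can be dropped on both sides. If no $u_i$ is empty, \eqref{eq:isometry} shows that the left-hand side equals $\|D_{u_r}\cdots D_{u_1}\lambda\|$, where each operator uses its own new letter. Each $D_{u_i}$ preserves homogeneity and does not increase the level. As $C_0$ does not depend on the alphabet, the claim follows from Proposition~\ref{prop:markov}.

By the Cauchy--Schwarz inequality, the $r$-th term of the series is now bounded by $[\overline V]^r\|\lambda\|^2/r!$. This proves \eqref{eq:perturbation}.
\end{proof}

\section{Invariance principles for discrete-time signatures}\label{sec:invariance}

Throughout this section, $\xi,\xi_1,\xi_2,\dots$ are independent and identically distributed in $\R^d$, with mean zero, identity covariance and third moments $\kappa_{ijk}:=\E[\xi^i\xi^j\xi^k]$. We let $\pi_n:=\{k/n:0\le k\le n\}$, and $X^{\pi_n}$ is the linear interpolation of $k/n\mapsto n^{-1/2}(\xi_1+\dots+\xi_k)$. We write $\cU_N$ for the set of functionals $\ell$ of level at most $N$ with $\|\ell(\hW)\|_2\le1$.

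\subsection{Construction of the coupling}

Let $\cW_2$ denote the quadratic Wasserstein distance. We use three known results. In the first two, $\E|\xi|^4\le K$ and $C=C(d,K)$.
\begin{enumerate}
  \item[(a)] The law of $b^{-1/2}(\xi_1+\dots+\xi_b)$ is within $\cW_2$-distance $Cb^{-1/2}$ of the standard normal law \cite[Theorem~1]{Bon20}.
  \item[(b)] There is $\gamma_0=\gamma_0(d)>0$ such that the expected squared $\cW_2$-distance between the empirical measure of $\xi_1,\dots,\xi_b$ and the law of $\xi$ is at most $Cb^{-\gamma_0}$ \cite[Theorem~1]{FG15}.
  \item[(c)] The $\cW_2$-optimal coupling of a standard normal vector $Z$ with a law of finite variance has the form $(Z,\nabla\phi(Z))$, where $\phi$ is convex \cite{Bre91}.
\end{enumerate}

\begin{lemma}\label{lem:coupling}
Let $b\ge2$, $\E|\xi|^4\le K$ and $\E|\xi|^6\le Kb$. There are $\gamma=\gamma(d)\in(0,\frac14]$, $C=C(d,K)$ and a coupling of $X:=X^{\pi_b}$ with $W$ such that, with $G:=\Theta\hX$ and for all $1\le i,j,k\le d$,
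\begin{enumerate}
  \item[(i)] $\|X_1-W_1\|_2\le Cb^{-1/2}$ and $|\E[X_1^iW_1^j]-\delta_{ij}|\le Cb^{-1}$,
  \item[(ii)] $\|G_{ij}-S_{ij}\|_2\le Cb^{-\gamma}$,
  \item[(iii)] $|\E[G_{ij}W_1^k]|+|\E[S_{ij}X_1^k]|\le Cb^{-1/2}(|\kappa|+b^{-\gamma})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1 (construction)}: By (a) and (c), there are independent copies $\eta_1,\dots,\eta_b$ of $\xi$ and a standard normal $Z$ such that
\[
  b^{-1/2}\sum_l\eta_l=\nabla\phi(Z),\qquad\|\nabla\phi(Z)-Z\|_2\le Cb^{-1/2}.
\]
Independently of these, take a second walk $X'$ with steps $\xi_1',\dots,\xi_b'$, distributed as $X^{\pi_b}$, and a Brownian motion $W'$ with
\begin{equation}\label{eq:crude}
  \sup_t\|X_t'-W_t'\|_2\le Cb^{-1/4}.
\end{equation}
To obtain such a pair, split the steps into at most $\lceil\sqrt b\rceil$ consecutive groups of size at most $\lceil\sqrt b\rceil$. Couple the group sums with Brownian increments by (a), independently for different groups. The errors are independent and centred, with variance at most $C/b$ after rescaling. Within a group, both processes move by at most $Cb^{-1/4}$ in $L^2$. This gives \eqref{eq:crude}.

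Choose $\sigma$ uniformly among the permutations that minimise $\sum_l|\eta_{\sigma(l)}-\xi_l'|^2$. Let $X$ be the walk with steps $\xi_l:=\eta_{\sigma(l)}$, and put
\[
  W_t:=W_t'-tW_1'+tZ .
\]
This is a Brownian motion, because $Z$ is independent of $W'$. For each fixed permutation $\tau$, the triples $(\eta,\xi'\circ\tau,\sigma\circ\tau)$ and $(\eta,\xi',\sigma)$ have the same law. Hence $\sigma$ is uniform and independent of $\eta$, so $X$ has the required law. Note that $W_1=Z$ and $X_1=\nabla\phi(Z)$.

The same invariance shows that the vectors $\zeta_l:=\xi_l-\xi_l'$ are exchangeable, and (b) gives $\E|\zeta_1|^2\le Cb^{-\gamma_0}$. The bridge $(X-X')_t-t(X-X')_1$ equals $b^{-1/2}\sum_lc_l\zeta_l$ with $|c_l|\le1$ and $\sum_lc_l=0$. Its second moment is therefore
\[
  \bigl(\E|\zeta_1|^2-\E[\zeta_1\cdot\zeta_2]\bigr)\,b^{-1}\sum_lc_l^2\le Cb^{-\gamma_0}.
\]
Now $X_t-W_t$ is the sum of this bridge, the bridge of $X'-W'$, and $t(X_1-Z)$. With $\gamma_1:=\min(\gamma_0/2,1/4)$ we obtain $\sup_t\|X_t-W_t\|_2\le Cb^{-\gamma_1}$. Rosenthal's inequality gives $\sup_t\|X_t\|_6\le C$, so H\"older's inequality yields
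\begin{equation}\label{eq:L4}
  \sup_t\|X_t-W_t\|_4\le Cb^{-\gamma_1/4}.
\end{equation}

\textit{Step 2 (proof of (ii))}: Divide $[0,1]$ into $q\le b$ intervals of length at most $2/q$ with endpoints in $\pi_b$. By Chen's identity, the second level of the signature of a path equals that of the inscribed polygon plus the L\'evy areas over the $q$ intervals. For both $X$ and $W$ these areas are independent and centred, with variance at most $Cq^{-2}$. By \eqref{eq:L4}, the second levels of the two polygons differ by at most $Cqb^{-\gamma_1/4}$ in $L^2$. Hence
\[
  \|G_{ij}-S_{ij}\|_2\le C\bigl(q^{-1/2}+qb^{-\gamma_1/4}\bigr).
\]
The choice $q=\lceil b^{\gamma_1/6}\rceil$ gives (ii) with $\gamma:=\gamma_1/12$.

\textit{Step 3 (proof of (i) and (iii))}: Let $R:=X_1-Z$, so that $\|R\|_2\le Cb^{-1/2}$. The function $\phi$ is locally Lipschitz with square-integrable gradient, so it lies in the Gaussian Sobolev space. Integration by parts expresses
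\[
  \E[X_1^iZ^j]\qquad\text{and}\qquad T_{ijk}:=\tfrac12\E[(Z^iZ^j-\delta_{ij})X_1^k]
\]
through the Hermite coefficients of $\phi$ of orders two and three. Both are therefore symmetric in their indices. In particular $2(\delta_{ij}-\E[X_1^iZ^j])=\E[R^iR^j]$, which proves (i).

Since $X_1$ is a function of $Z$ and $\E[S_{ij}\mid Z]=\frac12(Z^iZ^j-\delta_{ij})$, we have
\[
  \E[S_{ij}X_1^k]=T_{ijk}=\tfrac12\E[Z^iZ^jR^k].
\]
Expand $\E[X_1^iX_1^jX_1^k]=b^{-1/2}\kappa_{ijk}$ with $X_1=Z+R$. The symmetry of $T$ and H\"older's inequality give
\[
  |b^{-1/2}\kappa_{ijk}-6T_{ijk}|\le C\,\E\bigl[|R|^2(|Z|+|R|)\bigr]\le C\|R\|_2^{3/2}\,\bigl\||Z|+|R|\bigr\|_6^{3/2}\le Cb^{-3/4}.
\]
This bounds the second term in (iii). Finally, $\E[G_{ij}X_1^k]=\frac12b^{-1/2}\kappa_{ijk}$ and $\E[S_{ij}Z^k]=0$, so that
\[
  \E[G_{ij}Z^k]=\tfrac12b^{-1/2}\kappa_{ijk}-T_{ijk}-\E[(G_{ij}-S_{ij})R^k].
\]
By (i) and (ii), the last expectation is $O(b^{-1/2-\gamma})$.
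\end{proof}

We now concatenate independent copies of this coupling. The next result is uniform in the step distribution, which will allow us to truncate the steps later.

\begin{proposition}\label{prop:main}
Let $n,M\in\N$ and $K\ge1$. Suppose that
\begin{equation}\label{eq:H}
  M^3\le n,\qquad M^2|\kappa|\le K\sqrt n,\qquad\E|\xi|^j\le K^j(j!)^{3/2}\Bigl(\frac{\sqrt n}M\Bigr)^{j-4}\quad(4\le j\le M).
\end{equation}
Then there are $C=C(d,K)$ and a coupling of $X^{\pi_n}$ with $W$ such that
\[
  \sup_{\ell\in\cU_N}\|\ell(\hX^{\pi_n})-\ell(\hW)\|_2^2\le C\,\frac NM\qquad\text{for all }1\le N\le M/C .
\]
\end{proposition}

\begin{proof}
We work in $\cA_N$ and assume that $x:=N/M$ is small. In particular $M\ge\max(6,2N)$. Let $r:=M/\sqrt n\le1$. By \eqref{eq:H},
\begin{equation}\label{eq:r}
  r^4\le M/n,\qquad r^3|\kappa|\le KM/n .
\end{equation}

\textit{Step 1 (the walk alone)}: Let $g:=\exp(\Theta e_0+\xi\cdot e)$. Then
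\[
  Y:=\E[g\otimes g]=\E\exp(A+B),\qquad A:=\Theta e_0\otimes1+1\otimes\Theta e_0,\quad B:=\xi\cdot e\otimes1+1\otimes\xi\cdot e .
\]
As $\E B=0$ and $A+\frac12\E B^2=\cL$, the elements $Y$ and $e^\cL$ agree up to total weight two. In total weight three they differ by $\frac16\E B^3$, which is linear in $\kappa$.

Consider the part of $Y$ with $i$ factors $A$ and $j$ factors $B$, where $2i+j\ge4$. It vanishes in $\cA_N$ unless $j\le2N\le M$. Each of its monomials $e_u\otimes e_v$ has $p(u)+p(v)\ge j$, and so $p(u)!\,p(v)!\ge2^{-j}j!$. For $\theta\in(0,1)$, its norm $\ver{\cdot}_{\theta r}$ is therefore at most
\[
  (C\theta r)^{2i+j}\,\frac{\E|\xi|^j}{i!\,(j!)^{3/2}}\le(C\theta)^{2i+j}r^4 .
\]
Also $\ver{e^\cL-1-\cL}_{\theta r}\le C(\theta r)^4$. By \eqref{eq:r}, we can fix $\theta=\theta(d,K)$ so small that
\[
  \ver{Y-e^\cL}_{\theta r}\le\frac M{4n},\qquad\ver{e^\cL-1}_{\theta r}\le\frac14 .
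\]
By \eqref{eq:log}, the element $U:=\log Y-\cL$ satisfies $\ver{U}_{\theta r}\le M/n=r^2/M$. It has no terms of total weight less than three.

For $G=\Theta\hX^{\pi_b}$, Chen's identity and independence give $\E[G\otimes G]=(\delta_{1/b}Y)^b=e^{\cL+U_b}$. Here $U_b:=b\,\delta_{1/b}U$ satisfies
\begin{equation}\label{eq:Ub}
  |U_b|_{a,a'}\le\theta^{-(a+a')}M^{-1}(br^2)^{1-(a+a')/2}.
\end{equation}
For $b=n$ we have $br^2=M^2$, and \eqref{eq:mm} yields
\begin{equation}\label{eq:Un}
  [U_n]\le\sum_{w\ge3}C^wx^{w-1}\le Cx^2 .
\end{equation}

\textit{Step 2 (one block)}: Let $b_0:=\lceil n/M^2\rceil\ge M$ and $b_0\le b\le2b_0$. By \eqref{eq:H} we have $\E|\xi|^4\le C$ and $\E|\xi|^6\le Cb$. Couple $G=\Theta\hX^{\pi_b}$ and $S$ as in Lemma~\ref{lem:coupling}, and set
\[
  V:=\log\E[G\otimes S]-\cL .
\]
Since $br^2\ge1$, \eqref{eq:Ub} gives $\ver{U_b}_{\theta/2}\le C/M$, and so $\ver{\E[G\otimes G]}_{\theta/2}\le C$. The coefficient of $e_u\otimes e_u$ shows that
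\[
  \|G_u\|_2\le C^{w(u)}\sqrt{p(u)!}\qquad(|u|\le N).
\]
The same bound holds for $S$, because $\|S_u\|_2\le1$. By the Cauchy--Schwarz inequality, there is $\rho=\rho(d,K)\in(0,\theta/2]$ such that $\E[G\otimes G]$, $\E[G\otimes S]$ and $\E[S\otimes S]$ are within $\frac12$ of $1$ for the norm $\ver{\cdot}_\rho$. In particular $\ver{V}_\rho\le C$.

For $q\in\{0,1,2\}$ let $\epsilon_q:=\max_{w(v)\le q}\|G_v-S_v\|_2$. By Lemma~\ref{lem:coupling},
\[
  \epsilon_0=0,\qquad\epsilon_1\le CM^{-1/2},\qquad\epsilon_2\le CM^{-\gamma}.
\]
The monomials $e_u\otimes e_v$ with $w(v)>q$ span an ideal, and \eqref{eq:log} remains valid in the quotient. There, $\E[G\otimes S]$ and $\E[G\otimes G]$ differ by at most $C\epsilon_q$ in the norm $\ver{\cdot}_\rho$, and hence so do $V$ and $U_b$. In the same way, comparison with $\E[S\otimes S]$ shows that $V$ has norm at most $C\epsilon_q$ modulo the monomials with $w(u)>q$. We conclude that $V(u,\emptyset)=U_b(u,\emptyset)$, that $V(\emptyset,v)=0$, and that
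\begin{equation}\label{eq:V}
  |V|_{a,a'}\le C^{a+a'}\cdot
  \begin{cases}
    M^{-1/2}&\text{if }\min(a,a')=1,\\
    M^{-\gamma}&\text{if }\min(a,a')=2,\\
    1&\text{if }\min(a,a')\ge3.
  \end{cases}
\end{equation}
The lowest terms need better bounds. Since $\E[G\otimes S]$ has no terms of total weight one, it agrees with its logarithm in total weights two and three. We also have $b^{-1/2}|\kappa|\le K/M$. Thus Lemma~\ref{lem:coupling}~(i) and (iii) give
\begin{equation}\label{eq:Vlow}
  |V|_{1,1}\le CM^{-1},\qquad|V|_{2,1}+|V|_{1,2}\le CM^{-1/2-\gamma}.
\end{equation}

\textit{Step 3 (concatenation)}: Split the $n$ steps into blocks of size $b_0$, except for a last block with size in $[b_0,2b_0)$. Couple each block with a piece of Brownian motion as in Step~2, independently for different blocks, then rescale and concatenate. This coupling does not depend on $N$.

Let $G^n:=\Theta\hX^{\pi_n}$. A block of size $b$ has duration $h=b/n\le4/M^2$, and it contributes the factor $\exp(h(\cL+h^{-1}\delta_hV))$ to $\E[G^n\otimes S]$. We claim that
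\[
  [h^{-1}\delta_hV]=\sum_{a,a'}C_0^{a+a'}h^{(a+a')/2-1}m_am_{a'}|V|_{a,a'}\le Cx .
\]
The terms with $a=0$ vanish. Those with $a'=0$ sum to at most $[U_n]$, since $h^{-1}\delta_hU_b=U_n$. For $a,a'\ge1$ we have
\[
  h^{(a+a')/2-1}m_am_{a'}\le(2x)^{a+a'-2}\chi_a\chi_{a'},
\]
where $\chi_1:=\sqrt N$, $\chi_2:=\sqrt{\log(eN)}$ and $\chi_a:=1$ for $a\ge3$. By \eqref{eq:Vlow}, the term $a=a'=1$ is at most $CN/M=Cx$. In all other cases \eqref{eq:V}, \eqref{eq:Vlow} and $N\le M$ give $\chi_a\chi_{a'}|V|_{a,a'}\le C^{a+a'}$. These terms sum to at most $\sum_{w\ge3}C^wx^{w-2}\le Cx$, which proves the claim.

At most two block sizes occur, so $\E[G^n\otimes S]$ is a $Cx$-perturbation. By \eqref{eq:Un}, so is $\E[G^n\otimes G^n]=e^{\cL+U_n}$. Proposition~\ref{prop:comparison} concludes the proof.
\end{proof}

\subsection{Functionals that detect the discretisation}

The obstructions to an invariance principle are already visible in the means. Put
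\[
  \beta_n(N):=\sup_{\ell\in\cU_N}\bigl|\E[\ell(\hX^{\pi_n})]-\E[\ell(\hW)]\bigr| .
\]

\begin{lemma}\label{lem:lower}
Let $\xi$ have finite moments of all orders. There is $c=c(d)>0$ such that, for all integers $2\le m\le\sqrt n/2$ and $k\ge1$,
\[
  \beta_n(3m)\ge c\max\Bigl(\frac{m^3}n,\frac{|\kappa|\,m^2}{\sqrt n}\Bigr),\qquad
  \beta_n(2km)\ge\Bigl(\frac{c\,m\|\xi\|_{2k}}{\sqrt{kn}}\Bigr)^{2k}-1 .
\]
\end{lemma}

\begin{proof}
The Fej\'er kernel defines a polynomial $P$ of degree $m-1$ by
\[
  P(\sin^2\theta):=\Bigl(\frac{\sin m\theta}{m\sin\theta}\Bigr)^2=1-\frac2{m^2}\sum_{i,j=1}^m\sin^2((i-j)\theta).
\]
The first expression gives $0\le P(t)\le\min(1,m^{-2}t^{-1})$ on $[0,1]$, so that $\int_0^1P^2\le2/m^2$. The second gives
\begin{equation}\label{eq:P}
  cm^2t\le1-P(t)\le2m^2t\le\tfrac12\qquad(0\le t\le1/n).
\end{equation}

For $q\ge2$, let $\lambda_q$ be the functional whose only non-zero kernel is $f_{1\dots1}=P(s_1)\cdots P(s_{q-1})$, with $q$ letters $1$. Then $\ell_q:=\lambda_q\circ\Theta$ has level at most $qm$. By \eqref{eq:chaos}, $\ell_q(\hW)$ is centred, with $L^2$-norm at most $(\sqrt2/m)^{q-1}$. For piecewise linear $X$, variation of constants in the equation for $\Theta\hX_t$ gives
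\begin{equation}\label{eq:lq}
  \ell_q(\hX)=\int_{0<t_1<\dots<t_q<1}\prod_{j=1}^{q-1}P(t_{j+1}-t_j)\dd X^1_{t_1}\cdots\mathrm dX^1_{t_q}+R_q .
\end{equation}
Here $R_q$ collects the terms in which some pairs of consecutive differentials are replaced by $-\frac12\dd t$. It has degree at most $q-2$ in $X$. Moreover $R_2=-\frac12$, and $R_3$ is linear in $X$.

For $q=2,3$, only times lying in a common cell of $\pi_n$ contribute to the mean of the integral. By \eqref{eq:P},
\[
  \E[\ell_2(\hX^{\pi_n})]=-n^2\int_{0<s<t<1/n}(1-P(t-s))\dd s\dd t\le-c\,\frac{m^2}n,\qquad
  |\E[\ell_3(\hX^{\pi_n})]|\ge\frac{|\kappa_{111}|}{24\sqrt n}.
\]
Orthogonal maps of $\R^d$ preserve $\cU_N$, and $\kappa$ is a symmetric tensor, so we may assume $|\kappa_{111}|\ge c|\kappa|$. Dividing by the Brownian norms proves the first inequality.

For the second, choose $i$ with $\|\xi^i\|_{2k}\ge\|\xi\|_{2k}/\sqrt d$ and let $Q(X):=\int_0^1P(t)\dd X^i_t$. By the shuffle identity, $Q^{2k}$ is a linear functional of the signature of level at most $2km$. As $Q(W)$ is Gaussian, $\|Q(W)^{2k}\|_2\le(\sqrt{8k}/m)^{2k}$. Conditioning on the first step and using \eqref{eq:P} gives $\|Q(X^{\pi_n})\|_{2k}\ge\|\xi^i\|_{2k}/(2\sqrt n)$. The claim follows.
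\end{proof}

\subsection{The critical level}

We can now prove the two main results. Recall that $N_n^*$ is the largest integer satisfying \eqref{eq:critical}. If all moments of $\xi$ are finite, then $N_n^*\to\infty$.

\begin{theorem}[Invariance principle in mean square]\label{thm:L2}
Let $\xi$ have finite moments of all orders. There is a constant $C$, depending only on $d$ and $\E|\xi|^8$, such that the following holds for all sufficiently large $n$.
\begin{enumerate}
  \item[(i)] There is a coupling of $X^{\pi_n}$ with $W$ such that, for every $1\le N\le N_n^*/C$ and every $\ell$ of level at most $N$,
  \[
    \|\ell(\hX^{\pi_n})-\ell(\hW)\|_2\le C\sqrt{\frac N{N_n^*}}\;\|\ell(\hW)\|_2 .
  \]
  \item[(ii)] If $N\ge CN_n^*$, there is $\ell\in\cU_N$ with $|\E[\ell(\hX^{\pi_n})]-\E[\ell(\hW)]|\ge1$. In particular, $\|\ell(\hX^{\pi_n})-\ell(\hW)\|_2\ge1$ under every coupling.
\end{enumerate}
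\end{theorem}

\begin{proof}
(i) Let $M:=N_n^*$. For $5\le j\le M$, the Cauchy--Schwarz inequality and \eqref{eq:critical} give
\[
  \E|\xi|^j\le\|\xi\|_8^4\,\|\xi\|_{2(j-4)}^{j-4}\le\|\xi\|_8^4\,j^{3j/2}\Bigl(\frac{\sqrt n}M\Bigr)^{j-4}.
\]
Since $j^j\le e^jj!$, condition \eqref{eq:H} holds with $K$ depending only on $\|\xi\|_8$. Apply Proposition~\ref{prop:main}.

(ii) The integer $M':=N_n^*+1\le2N_n^*$ violates one of the conditions in \eqref{eq:critical}. Let $A=A(d)$ be a large integer. If $M'$ violates the first or the second condition, Lemma~\ref{lem:lower} with $m=AM'$ gives $\beta_n(3AM')\ge cA^2>1$.

Otherwise $\|\xi\|_{2k}>k^{3/2}\sqrt n/M'$ for some $k\le M'$. For $m=\lceil AM'/k\rceil$ we then have $2km\le2(A+1)M'$ and $\beta_n(2km)\ge(cA)^{2k}-1>1$. In both cases $m\le2An^{1/3}\le\sqrt n/2$ for large $n$, so the lemma applies.
\end{proof}

\begin{example}
Let $\alpha:=\frac14$ if $\kappa\ne0$ and $\alpha:=\frac13$ if $\kappa=0$. If $\xi$ has an exponential moment, then $N_n^*\asymp n^\alpha$. By Theorem~\ref{thm:L2} and Lemma~\ref{lem:lower}, \eqref{eq:question} can then be achieved with $\epsilon\to0$ if and only if $N=o(n^\alpha)$.

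If $\|\xi\|_k\asymp k^{1/\theta}$ for some $\theta\in(0,1]$, as for tails of the form $\exp(-y^\theta)$, then
\[
  N_n^*\asymp\min\bigl(n^\alpha,n^{\theta/(2-\theta)}\bigr).
\]
The square root of the second quantity is the scale of Linnik's zones in the theory of large deviations \cite{IL71}. For standardised lognormal steps, $N_n^*\asymp\log n$.
\end{example}

Let $d_{\mathrm{BL}}$ denote the bounded Lipschitz distance between the laws of two real random variables.

\begin{theorem}[Invariance principle in probability]\label{thm:prob}
Suppose that either
\[
  \kappa\ne0,\quad\E|\xi|^4<\infty,\quad\alpha:=\tfrac14,\qquad\text{or}\qquad
  \kappa=0,\quad\E|\xi|^6<\infty,\quad\alpha:=\tfrac13 .
\]
Then, for every sequence of positive integers $(N_n)$, the following are equivalent.
\begin{enumerate}
  \item[(i)] $N_n=o(n^\alpha)$.
  \item[(ii)] There are couplings of $X^{\pi_n}$ with $W$ and events $\Omega_n$ with $\P(\Omega_n)\to1$ such that
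  \[
    \sup_{\ell\in\cU_{N_n}}\E\bigl[1_{\Omega_n}\,|\ell(\hX^{\pi_n})-\ell(\hW)|^2\bigr]\to0 .
  \]
  \item[(iii)] $\sup_{\ell\in\cU_{N_n}}d_{\mathrm{BL}}\bigl(\ell(\hX^{\pi_n}),\ell(\hW)\bigr)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1 (truncation)}: Let $s:=4$ in the first case and $s:=6$ in the second. Put $M:=\lfloor n^\alpha\rfloor$ and $\tau:=n^{1/s}\le\sqrt n/M$. The event $\Omega_n:=\{\max_{l\le n}|\xi_l|\le\tau\}$ has probability tending to one. Let $\mu$ and $\Sigma^2$ be the mean and the covariance of $\xi1_{\{|\xi|\le\tau\}}$, with $\Sigma$ positive definite for large $n$. Then
\[
  |\mu|\le C\tau^{1-s},\qquad|\Sigma-I|\le C\tau^{2-s}.
\]
The standardised step $\xi':=\Sigma^{-1}(\xi1_{\{|\xi|\le\tau\}}-\mu)$ satisfies $\E|\xi'|^j\le C^j\tau^{j-4}$ for $j\ge4$. Its third moments satisfy $|\kappa'-\kappa|\le C\tau^{3-s}$. Hence $\xi'$ fulfils \eqref{eq:H} with $K$ independent of $n$.

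Couple the corresponding walk $X'$ with $W$ by Proposition~\ref{prop:main}. Then adjoin the original steps, using their conditional law given $X'$. On $\Omega_n$ we have $X_t^{\pi_n}=\Sigma X_t'+\sqrt n\,\mu t$. This is an invertible linear transformation of the time-extended path. It induces a level-preserving bijection $\ell\mapsto\ell'$ of functionals such that
\begin{equation}\label{eq:onevent}
  \ell(\hX^{\pi_n})=\ell'(\hX')\qquad\text{on }\Omega_n .
\end{equation}

\textit{Step 2 (the affine correction)}: The variable $\ell'(\hW)$ is the value of $\ell$ on the signature of $\Sigma W_t+\sqrt n\,\mu t$. The image $G$ of this signature under $\Theta$ solves the It\^o equation
\[
  \mathrm dG_t=G_t\Bigl(\Bigl(e_0+\sqrt n\,\mu\cdot e+\frac12\sum_{i,j}(\Sigma^2-I)_{ij}e_ie_j\Bigr)\dd t+(\Sigma\dd W_t)\cdot e\Bigr).
\]
By It\^o's formula, $\E[G_1\otimes G_1]$ and $\E[G_1\otimes S]$ are both of the form $e^{\cL+V}$. For $N\le M$,
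\[
  [V]\le C\bigl(\sqrt{Mn}\,|\mu|+M\sqrt{\log(eM)}\,|\Sigma-I|\bigr)\le Cn^{-1/8}.
\]
Proposition~\ref{prop:comparison} gives, uniformly over all $\ell$ of level at most $M$,
\begin{equation}\label{eq:affine}
  \|\ell'(\hW)-\ell(\hW)\|_2=o(1)\,\|\ell(\hW)\|_2 .
\end{equation}

\textit{Step 3 (conclusion)}: Proposition~\ref{prop:main}, \eqref{eq:onevent} and \eqref{eq:affine} show that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Along a subsequence we can choose $m=\lfloor c_1n^\alpha\rfloor$, with $c_1>0$ so small that $3m\le N_n$ and that Proposition~\ref{prop:main} applies at level $3m$. By Lemma~\ref{lem:lower} for $\xi'$, there are $\ell_n'\in\cU_{3m}$ such that the means of $\ell_n'(\hX')$ and $\ell_n'(\hW)$ differ by at least a positive constant. Both sequences are bounded in $L^2$ by Proposition~\ref{prop:main}, hence uniformly integrable. Their $d_{\mathrm{BL}}$-distance therefore stays away from zero.

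Let $\ell_n$ correspond to $\ell_n'$. By \eqref{eq:onevent} and \eqref{eq:affine}, the distance between $\ell_n(\hX^{\pi_n})$ and $\ell_n(\hW)$ also stays away from zero, and $\frac12\ell_n\in\cU_{N_n}$ for large $n$. Thus (iii) fails.
\end{proof}

\begin{remark}
The moment orders $s=4$ and $s=6$ cannot be lowered. Let $d=1$ and $3<s'<s$. Suppose that $\xi$ has all moments of order less than $s'$, and a density comparable to $y^{-1-s'}$ for large $y$. Since $\frac12-\frac1{s'}<\alpha$, we can choose $\alpha'<\alpha$ and $q\in\N$ with $\alpha'(1-\frac1q)>\frac12-\frac1{s'}$. Put $m:=\lfloor n^{\alpha'}\rfloor$, $y:=n^{1/s'}$ and $\ell:=(m/\sqrt2)^{q-1}\ell_q\in\cU_{qm}$, with $\ell_q$ as in \eqref{eq:lq}.

With probability bounded below, exactly one step lies in $[y,2y]$. Given its index and the other steps, its density is at most $C/y$. By \eqref{eq:P} and \eqref{eq:lq}, $\ell(\hX^{\pi_n})$ is a polynomial of degree $q$ in this step, with leading coefficient at least $cm^{q-1}n^{-q/2}$. Its absolute value can be below a given constant only within distance $O(\sqrt n\,m^{1/q-1})=o(y)$ of one of its roots. So the variables $\ell(\hX^{\pi_n})$ are not tight, and (iii) fails although $qm=o(n^\alpha)$.
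\end{remark}

\section{Approximation of Wiener functionals and stochastic differential equations}\label{sec:sde}

We return to the setting of \cite{CP26} and let the level and the number of observations tend to infinity together.

\subsection{Interpolated Brownian motion}

For Gaussian steps there is a natural coupling, namely the linear interpolation $W^\pi$ of $W$ along a partition $\pi$ with mesh $|\pi|$. It attains the threshold.

\begin{proposition}\label{prop:brownian}
There are $c,C>0$, depending only on $d$, such that for every partition $\pi$ of $[0,1]$ with $N^2|\pi|\le c$ and every $\ell$ of level at most $N$,
\[
  \|\ell(\hW^\pi)-\ell(\hW)\|_2^2\le3\bigl(e^{CN^3|\pi|}-1\bigr)\|\ell(\hW)\|_2^2 .
\]
\end{proposition}

\begin{proof}
Let $g:=\exp(\Theta e_0+W_1\cdot e)$, and let $V$ be either $\log\E[g\otimes g]-\cL$ or $\log\E[g\otimes S]-\cL$. The coordinates of $g$ and $S$ are uniformly bounded in $L^2$, so \eqref{eq:log} gives $|V|_{a,a'}\le C^{a+a'}$. The terms of odd total weight vanish by the symmetry $W\mapsto-W$. Those of total weight two vanish because $g_i=S_i$ and $\E g_u=\E S_u$ for $w(u)=2$.

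A cell of length $h$ contributes the factor $\exp(h(\cL+h^{-1}\delta_hV))$. By \eqref{eq:mm}, Proposition~\ref{prop:comparison} applies with
\[
  \epsilon=\sum_{w\ge4}C^w|\pi|^{w/2-1}N^{w-1}\le CN^3|\pi| .\qedhere
\]
\end{proof}

\begin{remark}
For $p=2$ and $N^3|\pi|\le c$, one can therefore take $C_\ell=CN^{3/2}\|\ell(\hW)\|_2$ in \eqref{eq:CP}. Lemma~\ref{lem:lower} with $n\asymp N^3$ shows that the exponent $3/2$ cannot be lowered in this range.
\end{remark}

\subsection{Least-squares expansions}

Let $F$ be a square-integrable functional of $W$. An example is a component of $Y_1$, where $Y$ is a strong solution of
\[
  Y_t=y_0+\int_0^t\mu(s,Y_s)\dd s+\int_0^t\sigma(s,Y_s)\dd W_s
\]
with coefficients of linear growth. Let $\ell_N^F$ minimise $\|F-\ell(\hW)\|_2$ over the functionals of level at most $N$, and let $E_N(F)$ be the minimum. By Lemma~\ref{lem:homogeneous}, the value of $\ell_N^F$ on a time-extended signature does not depend on the choice of the minimiser. By \eqref{eq:chaos} and the density of polynomials in $L^2(\Delta_k)$, we have $E_N(F)\to0$; see also \cite{CP25}. Rates for $E_N(F)$ on classes of smooth functionals are given in \cite{HSS26}.

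\begin{corollary}
Let $N_n\to\infty$.
\begin{enumerate}
  \item[(i)] Under the assumptions of Theorem~\ref{thm:prob}, if $N_n=o(n^\alpha)$, then $\ell_{N_n}^F(\hX^{\pi_n})\to F$ in law for every $F$.
  \item[(ii)] Under the coupling of Theorem~\ref{thm:L2}, for every $F$ and $1\le N\le N_n^*/C$,
  \[
    \|F-\ell_N^F(\hX^{\pi_n})\|_2\le E_N(F)+C\sqrt{N/N_n^*}\,\|F\|_2 .
  \]
  \item[(iii)] The convergence $\ell_{N_n}^F(\hW^{\pi_n})\to F$ in $L^2$ holds for every $F$ if and only if $N_n^3=O(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\|\ell_N^F(\hW)\|_2\le\|F\|_2$, parts (i) and (ii) follow from Theorems~\ref{thm:prob} and~\ref{thm:L2}.

For (iii), consider the bounded linear operators $\Pi_nF:=\ell_{N_n}^F(\hW^{\pi_n})$. If $N_n^3=O(n)$, then $N_n^2/n\to0$, and Proposition~\ref{prop:brownian} shows that $\sup_n\|\Pi_n\|<\infty$. If $F=\ell(\hW)$ for a fixed $\ell$, then $\Pi_nF=\ell(\hW^{\pi_n})$ for large $n$, and this tends to $F$ by the same proposition. Such $F$ are dense, so $\Pi_nF\to F$ for every $F$.

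If $N_n^3/n$ is unbounded, apply Lemma~\ref{lem:lower} to Gaussian steps with $m=\lfloor\min(N_n/3,\sqrt n/2)\rfloor$. It gives $\|\Pi_n\|\ge cm^3/n-1$, which is unbounded. By the uniform boundedness principle, there is an $F$ with $\sup_n\|\Pi_nF\|_2=\infty$.
\end{proof}

\end{document}
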